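# A Short Proof of Convergence of the Cross-Entropy Method for Rare-Event Probability Estimation

Claude

*Autonomous unpublished manuscript*

We give an elementary proof of the convergence theorem of Homem-de-Mello (2007) for the adaptive *cross-entropy method*. The theorem assumes that every sampling distribution gives the rare event positive probability, and that successive levels must rise by a fixed positive amount. It asserts that sufficiently high sample quantiles eventually reach the target, with exponentially small failure probability, and that the algorithm terminates with probability one. The original proof uses three limit theorems from stochastic programming. We obtain the quantile statement, with an explicit rate, from one application of Markov's inequality. For termination no convergence of quantiles is needed, because a single observation at the next level ends an iteration. As a result, termination holds even if the sample size is never increased.

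Key words: cross entropy; importance sampling; rare events; sample quantiles; finite termination

---

## 1. Introduction

Rare-event simulation is concerned with small probabilities of the form

$$\alpha \;:=\; P_f(\mathcal M(Z)\ge a), \tag{1}$$

where $Z=(Z_1,\dots,Z_n)$ has density $f$, the function $\mathcal M$ is measurable and real-valued, and $a\in\mathbb R$. Densities are taken with respect to a product of Lebesgue or counting measures, so discrete models are included. The *cross-entropy* (CE) method constructs an importance-sampling (IS) distribution for (1) in stages. Each stage samples from the current distribution, takes a high sample quantile of $\mathcal M$ as an intermediate level, and fits a new distribution to the event that this level is reached. The procedure ends when the level equals $a$.

Homem-de-Mello (2007), henceforth HdM, studied a version that adjusts both the order of the quantile and the sample size. By its *convergence theorem* we mean Proposition 2 of that paper together with the finite termination deduced from it. The proof there shows that sample quantiles approach population quantiles, by viewing both as solutions of stochastic programs. It then argues that the sample size eventually becomes large enough for this approximation to take effect.

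Our proof counts the observations that reach a given level, and never introduces a population quantile. The algorithm rejects a sample only if this count is zero. Termination is therefore a matter of waiting for one success in independent trials.

The paper provides the following. (i) For any level that is reached with positive probability, we prove the quantile statement with an explicit exponent (Proposition 2). (ii) Under HdM's Assumption A and with a positive level increment, we prove termination independently of (i), whether or not the sample size grows (Proposition 3). (iii) We recover HdM's lemma on non-unique quantiles as a consequence of (i), reversing the original order of deduction (Corollary 1).

Section 2 also proves HdM's other principal result, the formula for the CE-optimal product density, without functional derivatives or duality. That argument is a form of the classical proof of Gibbs' inequality, and we claim no advance over the literature for it.

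### 1.1. Literature Review

The multi-stage CE procedure is due to Rubinstein (1999); de Boer et al. (2005) give a tutorial. Its convergence in the rare-event setting was studied by Homem-de-Mello and Rubinstein (2002) and by HdM, which is the work closest to ours. Hu et al. (2007) use a similar adaptive rule in global optimization. Héas (2018) analyzes a variant with reduced models, treating the sampled algorithm through large-sample consistency. The optimality of the product of marginals is standard in information theory (Cover and Thomas 2006), and is stated for rare events by Botev et al. (2013, Lemma 1).

Our tools are classical. Serfling (1980, Section 2.3) bounds deviations from a unique quantile by converting them into binomial tails. The exponential-moment method is that of Chernoff (1952), and the binomial inequality that we rederive in (6) goes back to Okamoto (1959). Waiting for a visit to a set of positive probability is a familiar argument in random search (Solis and Wets 1981). Non-unique quantiles are treated by Feldman and Tucker (1966), Hosseini (2010), and Egloff and Leippold (2010). What we add is the observation that the convergence theorem can be separated entirely from quantile consistency. We have not found this in earlier work.

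## 2. Identifying the CE-Optimal Distribution

This section explains what the algorithm estimates; the convergence proofs do not depend on it. Let $\mathcal N\ge0$ satisfy $0<\alpha:=\mathbb E_f[\mathcal N(Z)]<\infty$. Problem (1) is the case $\mathcal N=I_{\{\mathcal M\ge a\}}$. The zero-variance density is $g^*:=\mathcal Nf/\alpha$, and its $i$th marginal is

$$\bar g_i=\varphi_i/\alpha,\qquad \varphi_i(z_i):=\mathbb E_f[\mathcal N(Z)\mid Z_i=z_i]\,f_{Z_i}(z_i).$$

Put $T_i:=\{\varphi_i>0\}$, $\bar g(z):=\prod_i\bar g_i(z_i)$, and $\mathcal D(g^*,g):=\int g^*\log(g^*/g)$.

**Proposition 1** *For every nonnegative integrable function $h$,*

$$\int_{T_i}\varphi_i\log h\;-\;\alpha\Big(\int_{T_i}h-1\Big)\;\le\;\int_{T_i}\varphi_i\log\bar g_i, \tag{2}$$

*provided the two logarithmic integrals exist in $[-\infty,\infty]$. Moreover, $\mathcal D(g^*,\bar g)\le\mathcal D(g^*,g)$ for every product density $g=\prod_i g_i$.*

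**Proof.** The inequality $\log u\le u-1$ with $u=h/\bar g_i$ gives $\varphi_i\log h-\alpha(h-\bar g_i)\le\varphi_i\log\bar g_i$ on $T_i$. Integration yields (2).

Next let $X$ have density $g^*$. Then $\bar g_i(X_i)>0$ almost surely, and $U_i:=g_i(X_i)/\bar g_i(X_i)$ has mean $\int_{T_i}g_i\le1$. The same inequality gives

$$\log\frac{g^*(X)}{g(X)}\;\ge\;\log\frac{g^*(X)}{\bar g(X)}+\sum_{i=1}^n(1-U_i). \tag{3}$$

The sum is integrable with nonnegative mean, so taking expectations proves the second claim. ■

Inequality (2) says that $\bar g_i$ maximizes the Lagrangian with multiplier $-\alpha$, and hence maximizes $\int_{T_i}\varphi_i\log h$ among densities on $T_i$. This is HdM's Proposition 1. Since $\bar g_i$ is a marginal of $g^*$, we also have $\int b\,\bar g_i=\mathbb E_f[b(Z_i)\mathcal N(Z)]/\alpha$ whenever either side exists, which is HdM's Corollary 1.

## 3. Reaching the Rare-Event Level

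### 3.1. The Algorithm

For $\rho\in(0,1)$, a $(1-\rho)$-*quantile* of a real random variable $Y$ is a number $\xi$ with

$$P(Y\ge\xi)\ge\rho\qquad\text{and}\qquad P(Y\le\xi)\ge1-\rho. \tag{4}$$

We write $\widehat\gamma_N(\rho)$ for a $(1-\rho)$-quantile of the empirical distribution of $Y^1,\dots,Y^N$, chosen by any fixed measurable rule.

The inputs are initial values $\rho\in(0,1)$ and $N\ge1$, an increment $\delta>0$, a growth factor $\nu\ge1$, and a starting level $\widehat\gamma^0\in[-\infty,a)$.

**Algorithm 1:**

1. Set $k:=1$ and $\widehat g^0:=f$.
2. Draw a fresh i.i.d. sample $Z^1,\dots,Z^N$ from $\widehat g^{k-1}$, and put $Y^j:=\mathcal M(Z^j)$.
3. Set $\widehat\gamma^k:=\min\{a,\widehat\gamma_N(\rho)\}$.
4. Estimate $P_f(\mathcal M(Z)\ge\widehat\gamma^k)$ by importance sampling.
5. Compute a density $\widehat g^k$ that estimates $\bar g$ for $\mathcal N=I_{\{\mathcal M\ge\widehat\gamma^k\}}$.
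6. If $\widehat\gamma^k=a$, stop and return $\widehat g^k$.
7. Put $x_k:=\min\{a,\widehat\gamma^{k-1}+\delta\}$.

   (a) If $\widehat\gamma_N(\rho)\ge x_k$, increase $k$ by one and go to step 2.

   (b) Otherwise, if $\widehat\gamma_N(\rho')\ge x_k$ for some $\rho'\in(0,\rho)$, replace $\rho$ by such a $\rho'$ and go to step 3.

   (c) Otherwise, replace $N$ by $\lceil\nu N\rceil$ and go to step 2.

*Iteration $k$* consists of all the steps executed while the counter equals $k$.

### 3.2. Discussion

Algorithm 1 contains HdM's algorithm as a special case. That version requires $\nu>1$, takes the largest admissible $\rho'$ in step 7(b), and leaves $\widehat\gamma^0$ unspecified. It also indexes $\rho$ by the iteration. We keep one current value, to make explicit that step 3 uses the reduced value after step 7(b).

HdM gives two formulas for step 5, one estimating the marginals and one matching their moments. Neither plays a role in the convergence proof. Steps 4 and 5 may be any measurable rule, possibly randomized, that returns a density and satisfies Assumption A below.

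### 3.3. Convergence Proofs

We use the same hypothesis as HdM.

**Assumption A:** Every density $g$ from which step 2 samples satisfies $P_g(\mathcal M(Z)\ge a)>0$.

Both parts of the convergence theorem rest on a deterministic fact about the count

$$S_N(x):=\#\{j\le N: Y^j\ge x\}.$$

**Lemma 1** *If $S_N(x)>\rho N$, then $\widehat\gamma_N(\rho)\ge x$.*

**Proof.** If $\widehat\gamma_N(\rho)<x$, then by (4) at least $(1-\rho)N$ observations are less than $x$. Hence $S_N(x)\le\rho N$. ■

**Proposition 2** *Let $Y^1,Y^2,\dots$ be i.i.d. real random variables, let $p:=P(Y^1\ge x)>0$, and fix any $r\in(0,p)$. For each $N$, outside an event of probability at most $\exp\{-N(\sqrt p-\sqrt r)^2\}$,*

$$\widehat\gamma_N(\rho)\ge x\quad\text{for all }\rho\in(0,r]. \tag{5}$$

*With probability one, there is a finite $N_x$ such that (5) holds for all $N\ge N_x$.*

**Proof.** By Lemma 1, (5) holds unless $S_N(x)\le rN$. Put $t:=\sqrt{r/p}<1$. Markov's inequality for $t^{S_N(x)}$, followed by $u\le e^{u-1}$ for $u=1/t$ and $u=1-p+pt$, gives

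$$P(S_N(x)\le rN)\;\le\;t^{-rN}(1-p+pt)^N\;\le\;e^{N(r/t-r-p+pt)}\;=\;e^{-N(\sqrt p-\sqrt r)^2}. \tag{6}$$

These bounds are summable in $N$, so the Borel–Cantelli lemma gives the last claim. ■

To obtain HdM's Proposition 2, take $Y^j=\mathcal M(Z^j)$, with the $Z^j$ drawn from a density $g$ such that $P_g(\mathcal M(Z)\ge a)>0$. Then $p>0$ for every $x\le a$, and the constant called $\rho_x$ there can be any $r\in(0,p)$. An atom at $x$ needs no separate treatment, and a single $N_x$ serves all $\rho\le r$.

**Corollary 1** *Let $Y^1,Y^2,\dots$ be i.i.d. real random variables, let $\rho\in(0,1)$, and let $\Xi$ be the set of $(1-\rho)$-quantiles of $Y^1$. The distance from $\widehat\gamma_N(\rho)$ to $\Xi$ tends to zero with probability one. For each $\varepsilon>0$, the probability that it exceeds $\varepsilon$ tends to zero exponentially fast.*

**Proof.** The set $\Xi$ is a nonempty compact interval $[\xi_-,\xi_+]$. For $x:=\xi_--\varepsilon$ we have $P(Y^1\ge x)\ge\rho$. Equality would imply $P(Y^1\le x)\ge1-\rho$ and thus $x\in\Xi$, so the inequality is strict. Proposition 2 with $r=\rho$ shows that $\widehat\gamma_N(\rho)<\xi_--\varepsilon$ has exponentially small probability, and almost surely occurs only finitely often. Replacing $Y^j$, $\rho$, and $\widehat\gamma_N(\rho)$ by $-Y^j$, $1-\rho$, and $-\widehat\gamma_N(\rho)$ gives the same conclusions for $\widehat\gamma_N(\rho)>\xi_++\varepsilon$. Finally, let $\varepsilon$ run through $1,1/2,1/3,\dots$. ■

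We now prove termination, using only Lemma 1.

**Proposition 3** *Suppose Assumption A holds, $\delta>0$, and $\nu\ge1$. With probability one, Algorithm 1 stops after finitely many steps. It performs at most $1+\lceil(a-\widehat\gamma^1)/\delta\rceil$ iterations, where $\widehat\gamma^1$ is the level at the end of the first iteration.*

**Proof.** Condition on the history up to the start of iteration $k$. This fixes $\widehat g^{k-1}$ and $x_k\le a$. By Assumption A, the observations drawn during the iteration independently satisfy $Y^j\ge x_k$ with some common probability $p>0$.

A sample containing one such observation is the last sample of the iteration. Indeed, Lemma 1 gives $\widehat\gamma_N(\rho')\ge x_k$ for every $\rho'\in(0,1/N)$, which rules out step 7(c). If step 7(b) is taken, the next pass exits through step 6 or step 7(a). Thus the conditional probability that the iteration does not end within $m$ samples is at most $(1-p)^m$, which tends to zero. Since there are countably many $k$, almost surely every iteration that starts also ends.

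If iteration $k$ ends without stopping the algorithm, then $x_k\le\widehat\gamma^k<a$, and therefore $\widehat\gamma^k\ge\widehat\gamma^{k-1}+\delta$. Hence iteration $K\ge2$ can start only if $\widehat\gamma^1+(K-2)\delta<a$. As $\widehat\gamma^1$ is finite, this gives the stated bound. ■

### 3.4. Comparison with Earlier Proofs

HdM first characterizes quantiles through the subdifferential of a convex loss. The proof then invokes consistency of sample-average approximations (Rubinstein and Shapiro 1993) and a large-deviations theorem for their solutions (Kaniovski et al. 1995). When $x$ is an atom at the top of the distribution, convergence of quantiles does not imply that they reach $x$. That case requires an auxiliary random variable and a theorem on exact convergence (Shapiro and Homem-de-Mello 2000). Termination is finally deduced from the growth of $N$.

The first part of that proof can be shortened with the quantile arguments of Serfling (1980) or, for almost sure convergence, Hosseini (2010). The result still passes through a limit theorem for quantiles, a separate argument at the top atom, and the growth of $N$.

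Proposition 2 removes the first two of these by applying the binomial count at $x$ itself, rather than near a population quantile. Proposition 3 removes all three, and uses neither a concentration inequality nor a law of large numbers. It also covers $\nu=1$, where the sample size is constant and an argument based on $N\to\infty$ does not apply.

## 4. Concluding Remarks

Under Assumption A and with $\delta>0$, the adaptive CE algorithm terminates for two reasons. One observation at the next level completes an iteration, and only finitely many increments of size $\delta$ fit between the first level and $a$.

Since the argument applies even with $N=1$ throughout, termination by itself says nothing about the quality of the returned IS distribution. Like the original theorem, our results take Assumption A as a hypothesis. We make no claim of termination for $\delta=0$, the value used in HdM's experiments.
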